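\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Be}{\mathrm{Beta}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title[Measures corresponding to factorial ratios]{The probability measures corresponding to integral factorial ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that $u_n=\prod_i(a_in)!/\prod_j(b_jn)!$, where $\sum a_i=\sum b_j$, is an integer for every $n$, and that the denominator has $D\ge1$ more factorials than the numerator. We show that the probability measure with moments $u_n/(n+1)^r$, $r=0,1,2,\ldots$, is freely infinitely divisible if and only if $D+2r\ge3$. The proof rests on a version of Bondesson's product theorem for densities on a bounded interval. It also gives a class of compactly supported freely infinitely divisible laws which is closed under products of classically independent variables and under powers with exponent at least one.
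\end{abstract}

\maketitle

\section{Introduction}

An \textit{integral factorial ratio} is a sequence of integers of the form
\begin{equation}\label{ratio}
u_n=\frac{(a_1n)!\cdots(a_kn)!}{(b_1n)!\cdots(b_{k+D}n)!},\qquad n=0,1,2,\ldots,
\end{equation}
where $a_i,b_j$ are positive integers. Except in Corollary~\ref{unbalanced}, we assume that it is \textit{balanced}, i.e. $\sum a_i=\sum b_j$, and not identically $1$. Then its \textit{height} $D$ is positive. The ratios of height one were listed by Bober \cite{bober}. There are three infinite families and 52 sporadic ones, among them Chebyshev's sequence
\[
\frac{(30n)!\,n!}{(15n)!\,(10n)!\,(6n)!}.
\]
Larger heights are much less understood, see \cite{sound}.

Division of $\binom{2n}{n}$ by $n+1$ gives the moments of the Marchenko-Pastur law $\varpi_1$. Division of $\binom{3n}{n}$ by $n+1$ gives half the number of 2-plane trees on $n+1$ vertices. M{\l}otkowski and Penson \cite{mp} discovered that the measure $\mu_0$ with the latter moments is a dilated Mellin convolution of two beta distributions, and that it is \textit{freely infinitely divisible} (FID), i.e. has roots of all orders for the additive free convolution $\boxplus$. Their proof computes the $R$-transform in radicals. Our aim is to show that the phenomenon occurs for every integral factorial ratio, and depends only on the height. Namely, for $r=0,1,2,\ldots$,
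\begin{equation}\label{mainintro}
\text{the measure with moments }\frac{u_n}{(n+1)^r}\text{ is FID}\iff D+2r\ge3.
\end{equation}
Thus $u_n/(n+1)$ always gives an FID law, and $u_n$ itself does so exactly when $D\ge3$.

Moment problems for factorial ratios and their relatives were studied in \cite{gp,kp,penson,wang}, and the measures corresponding to the $k$-plane trees of \cite{gpw} were obtained from random matrices in \cite{clm}. Free infinite divisibility is known for Fuss-Catalan laws, whose free cumulants are explicit \cite{ml,msu}. For laws without such formulas Hasebe \cite{h1,h2} developed the analytic method of \cite{bbls}. He applied it to a single beta variable and to its powers; see \cite{yu} for recent negative results. There are FID laws of unbounded support all of whose scale mixtures are FID \cite{ah,h2}. As Hasebe observes in \cite{h2}, this fails for beta and Marchenko-Pastur laws, so products of bounded variables need a different approach.

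We begin by turning Landau's integrality criterion into positivity of the real part of a function on a strip. From this we derive the analytic form of the density corresponding to $u_n$. Next we show that this form survives Mellin convolution, provided certain intervals attached to the factors overlap. In the last section we obtain (\ref{mainintro}) as a special case of Theorem~\ref{main}. There we also find a Mellin convolution semigroup of FID laws on $[0,1]$, which contains dilations of $\varpi_1$ and $\mu_0$, and prove that the multidimensional Catalan numbers are moments of FID laws.

\section{The Mellin transform}

By Landau's criterion \cite{landau} (see also \cite{bober}), the numbers (\ref{ratio}) are all integers if and only if the step function
\[
\Delta(t)=\sum_i\lfloor a_it\rfloor-\sum_j\lfloor b_jt\rfloor
\]
is nonnegative for $t\ge0$. In the balanced case $\Delta$ has period $1$ and
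\begin{equation}\label{symm}
\Delta(t)+\Delta(1-t)=D
\end{equation}
for all but finitely many $t\in[0,1]$. Hence $0\le\Delta\le D$. We put
\[
K=\frac{\prod_i a_i^{a_i}}{\prod_j b_j^{b_j}},\qquad
M(s)=K^{-s}\,\frac{\prod_i\Gamma(a_is+1)}{\prod_j\Gamma(b_js+1)},
\]
so that $u_n=K^nM(n)$, and
\[
\phi(v)=\sum_i\frac{1}{e^{v/a_i}-1}-\sum_j\frac{1}{e^{v/b_j}-1}.
\]
Positivity of $\phi$ on the half-line is a known sufficient condition for $M$ to be the Mellin transform of a probability measure \cite{kp}. We need more. Throughout, the \textit{maximum principle} refers to bounded harmonic functions on a strip or a half-plane, for which finitely many boundary points may be disregarded.

\begin{proposition}\label{phi}
For $s\ge0$ we have
\begin{equation}\label{levy}
M(s)=\exp\left(-\int_0^\infty(1-e^{-sv})\,\phi(v)\,\frac{dv}{v}\right).
\end{equation}
The function $\phi$ is analytic for $|\Im v|<2\pi$, with $\phi(0)=D/2$, and $\Re\phi(v)>0$ for $|\Im v|\le\pi$. Moreover,
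\begin{equation}\label{argphi}
|\arg\phi(v)|<|\Im v|/2\qquad\text{for }0<|\Im v|\le\pi.
\end{equation}
\end{proposition}

\begin{proof}
Malmst\'en's formula gives
\[
\log\Gamma(as+1)=\int_0^\infty\left(as\,e^{-v/a}-\frac{1-e^{-sv}}{e^{v/a}-1}\right)\frac{dv}{v}.
\]
When we combine these integrals, the first terms contribute $s\log K$ by Frullani's formula. This proves (\ref{levy}).

For $v>0$ we have $1/(e^{v/a}-1)=v\int_0^\infty e^{-tv}\lfloor at\rfloor\,dt$. Using periodicity of $\Delta$, and then (\ref{symm}), we get
\[
\phi(v)=\frac{v}{1-e^{-v}}\int_0^1e^{-tv}\Delta(t)\,dt
=\frac D2+\int_0^{1/2}N_t(v)\left(\Delta\big(\tfrac12-t\big)-\frac D2\right)dt,
\]
where $N_t(v)=v\sinh(tv)/\sinh(v/2)$. So $\phi$ is analytic for $|\Im v|<2\pi$ and $\phi(0)=D/2$. For real $y$ and $0\le t\le1/2$ the number
\[
\Re N_t(y+\ii\pi)=\frac{y\cosh(ty)\sin(\pi t)+\pi\sinh(ty)\cos(\pi t)}{\cosh(y/2)}
\]
is zero or has the sign of $y$. Also
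\[
\int_0^{1/2}N_t(v)\,dt=\frac{\cosh(v/2)-1}{\sinh(v/2)},
\]
which has real part $\tanh(y/2)$ at $v=y+\ii\pi$. Since $|\Delta-D/2|\le D/2$, it follows that
\[
\left|\Re\phi(y\pm\ii\pi)-\frac D2\right|\le\frac D2\,|\tanh(y/2)|<\frac D2.
\]
By its definition $\phi$ is bounded for $|\Im v|\le\pi$, so $\Re\phi>0$ there by the maximum principle. Applying this principle to $\Im v/2\pm\arg\phi(v)$ on $0\le\Im v\le\pi$ we obtain (\ref{argphi}).
\end{proof}

\section{The measure}

By (\ref{levy}), for each $t>0$ the function $M^t$ is the Laplace transform of a classically infinitely divisible law on $[0,\infty)$. Let $\nu_t$ be its image under $v\mapsto e^{-v}$. The dilation $\mathbf{D}_{K^t}\nu_t$ is then the unique probability measure with moments $u_n^t$.

It will be convenient to write measures on $(0,1)$ as $\rho(x)\,dx/x$. We call $\rho$ the \textit{multiplicative density}. For the beta distribution $\Be(p,q)$, whose moments are $(p)_n/(p+q)_n$, it is proportional to $x^p(1-x)^{q-1}$. The \textit{Mellin convolution} $\mu_1\circ\mu_2$ is the law of a product of independent variables with laws $\mu_1,\mu_2$. Its multiplicative density is
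\begin{equation}\label{mellin}
\int_x^1\rho_1(\xi)\rho_2(x/\xi)\,\frac{d\xi}{\xi}.
\end{equation}

In the next proof $\nu_t$ is expressed through a Poisson-Dirichlet sequence. Formulas of this kind are familiar from the quasi-invariance of the gamma process, cf. \cite{tvy,ryz}.

\begin{proposition}\label{pd}
Put $q=tD/2$. Then $\nu_t$ has a multiplicative density $\rho$ with
\[
\rho(e^{-v})=v^{q-1}m(v),\qquad v>0,
\]
where $m$ is analytic for $|\Im v|<2\pi$ and positive on $\R$. For $0<|\Im v|\le\pi$ we have $m(v)\ne0$ and $|\arg m(v)|<|\Im v|/2$.
\end{proposition}

\begin{proof}
Let $X_1,X_2,\ldots$ be independent with law $\Be(q,1)$, and let $Y_j=X_1\cdots X_{j-1}(1-X_j)$, so that $\sum Y_j=1$ almost surely. Put $\psi=\phi/\phi(0)$ and
\[
m_0(v)=\mathbb{E}\prod_{j=1}^\infty\psi(Y_jv).
\]
On each compact subset of the strip $|\Im v|<2\pi$ we have $|\psi(Y_jv)-1|\le CY_j$. Hence the product converges, is bounded by $e^C$, and $m_0$ is analytic. The product is positive for real $v$. For $0<|\Im v|\le\pi$ it lies, by (\ref{argphi}), in the open convex sector $|\arg w|<|\Im v|/2$. The same then holds for $m_0(v)$.

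Let $g(v)=v^{q-1}m_0(v)$. Conditioning on $X_1$ and using $q\psi=t\phi$ we find
\[
v\,g(v)=t\int_0^vg(y)\,\phi(v-y)\,dy.
\]
There is $C$ such that $\psi(v)\le e^{Cv}$, and hence $m_0(v)\le e^{Cv}$, for $v\ge0$. So for $s>C$ the Laplace transforms satisfy $-\widehat g\,'=t\,\widehat\phi\,\widehat g$. By (\ref{levy}), $M^t$ solves the same equation, so $\widehat g$ is a constant multiple of $M^t$. By uniqueness of the Laplace transform we can take for $m$ a multiple of $m_0$.
\end{proof}

We now introduce the classes of measures used in the rest of the paper. Let $\C^+$, $\C^-$ be the open upper and lower half-planes, and let $\Lambda=\C\setminus(-\infty,0]$. By a \textit{Pick function} we mean a function which is analytic on $\Lambda$, real on $(0,\infty)$, and has nonnegative imaginary part on $\C^+$. It is nondecreasing on $(0,\infty)$. We call $S$ a \textit{Stieltjes function} if $-S$ is a Pick function and $S>0$ on $(0,\infty)$. Equivalently \cite[Chapter~7]{ssv},
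\begin{equation}\label{stieltjes}
S(x)=\int_{[0,1]}\frac{\sigma(d\lambda)}{1-\lambda+\lambda x}
\end{equation}
for a finite positive measure $\sigma\neq0$. In this case $-\arg x\le\arg S(x)\le0$ on $\C^+$. Finally, $H$ is called \textit{HCM} if it is analytic and zero-free on $\Lambda$, positive on $(0,\infty)$, and $-xH'(x)/H(x)$ is a Pick function. These are the hyperbolically completely monotone functions of Bondesson \cite{bond}; only the description just given will be used.

For $q>0$ and an interval $I=[p,P]$, denote by $\mathcal{S}(q,I)$ the class of probability measures on $(0,1)$ with multiplicative density
\[
\rho(x)=(1-x)^{q-1}H(x)S(x),
\]
where $S$ is a Stieltjes function, $H$ is HCM, and
\begin{equation}\label{range}
P-q\le\frac{xH'(x)}{H(x)}\le p\qquad\text{for all }x>0.
\end{equation}
Let $\mathcal{H}(q,I)$ be the subclass in which we can take $S=1$. Both classes grow when $I$ shrinks. For example, $\Be(p,q)\in\mathcal{H}(q,[p,p+q])$.

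If (\ref{range}) holds and $c\ge p$, then $c-xH'/H$ is a Pick function which takes values in $[0,q+c-P]$ on $(0,\infty)$. By \cite[Theorem~6.2]{ssv} it equals $\int\frac{\lambda x}{1-\lambda+\lambda x}\,\Theta(d\lambda)$ for a measure $\Theta$ on $(0,1]$ of mass at most $q+c-P$. Therefore
\begin{equation}\label{thorin}
H(x)=H(1)\,x^c\exp\left(-\int\log(1-\lambda+\lambda x)\,\Theta(d\lambda)\right).
\end{equation}
Note that (\ref{thorin}) is not affected if we give $\Theta$ an atom at $0$.

\begin{theorem}\label{measure}
We have $\nu_1\in\mathcal{S}(D/2,[1/2,1])$. If $tD\ge2$ then $\nu_t\in\mathcal{S}(tD/2,[1/2,3/2])$.
\end{theorem}

\begin{proof}
Put $L(x)=\log x/(x-1)$ and $q=tD/2$. By Proposition~\ref{pd},
\begin{equation}\label{factor}
\rho(x)=(1-x)^{q-1}\cdot x^{1/2}L(x)^{q-1}\cdot x^{-1/2}m(-\log x),
\end{equation}
and the last factor $x^{-1/2}m(-\log x)$ is a Stieltjes function. The function
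\[
-\frac{xL'(x)}{L(x)}=\frac{x}{x-1}-\frac1{\log x}
\]
is bounded on $\Lambda$ and has positive imaginary part on the upper edge of the cut. So it is a Pick function, and it increases from $0$ to $1$ on $(0,\infty)$. This proves the second statement, and also the first one for $D\ge2$.

Now let $D=t=1$. Then $\Delta$ takes only the values $0$ and $1$. In $(0,1]$ it jumps up at points $\alpha_j$ and down at points $\beta_j$, where
\[
0<\alpha_1<\beta_1<\cdots<\alpha_d<\beta_d=1,\qquad\sum_j(\beta_j-\alpha_j)=\frac12;
\]
the last equality comes from (\ref{symm}). The Gauss multiplication formula gives
\[
M(s)=C\prod_{j=1}^d\frac{\Gamma(s+\alpha_j)}{\Gamma(s+\beta_j)}.
\]
Thus $\nu_1$ is a Mellin convolution of $d$ beta distributions and $\rho$ is a multiple of a Meijer $G$-function. By Slater's formula \cite[8.2.2.3]{pbm}, for $0<x<1$ we have
\begin{equation}\label{slater}
\rho(x)=\sum_\gamma c_\gamma x^\gamma,
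\end{equation}
where $-\gamma$ runs over the simple poles $-\alpha_j-n$, $n\ge0$, of $M$, and $c_\gamma$ is the residue. Continue $\rho$ through $\C^+$ to the negative half-line by Proposition~\ref{pd}. We claim that
\begin{equation}\label{claim}
\Re\rho(re^{\ii\pi})\ge0\qquad\text{for all }r>0.
\end{equation}

To see this, consider
\[
Q(s)=\cos\pi s+\sin\pi s\prod_{j=1}^d\frac{\sin\pi(s+\alpha_j)}{\sin\pi(s+\beta_j)}.
\]
As $\Im s\to\pm\infty$ the product is $\pm\ii+O(e^{-2\pi|\Im s|})$, so $Q$ decays exponentially. Since $Q(s+1)=-Q(s)$, Liouville's theorem yields
\[
Q(s)=\sum_{l=1}^{d-1}\frac{e_l}{\sin\pi(s+\beta_l)},\qquad
e_l=-\sin(\pi\beta_l)\,\frac{\prod_j\sin\pi(\alpha_j-\beta_l)}{\prod_{j\ne l}\sin\pi(\beta_j-\beta_l)}.
\]
The numerator of the last fraction has $l$ negative factors and the denominator has $l-1$, so $e_l>0$. The Mellin transform of $x^\beta/(1+x)$ is $\pi/\sin\pi(s+\beta)$ for $0<\Re s+\beta<1$. Hence
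\[
J(r):=\frac1{2\pi\ii}\int_{-\ii\infty}^{\ii\infty}M(s)Q(s)r^{-s}\,ds
=\sum_{l=1}^{d-1}\frac{e_l}{\pi}\int\frac{(r/y)^{\beta_l}}{1+r/y}\,\nu_1(dy)\ge0.
\]
For imaginary $s$ and $n\geq1$ we have $|s-n+\beta_j|\le|s-n+\alpha_j|$, whence $|M(s-n)|\le|M(s)|\le1$. Also, by Stirling's formula, $M$ is bounded for $|\Im s|\ge1$ in each vertical strip. So for $r<1$ we may move the contour to $\Re s=-n$ and let $n\to\infty$. The poles of $Q$ in the left half-plane are cancelled by zeros of $M$, and $Q(s)=\cos\pi s$ at the poles of $M$. In view of (\ref{slater}),
\[
J(r)=\sum_\gamma c_\gamma r^\gamma\cos\pi\gamma=\Re\rho(re^{\ii\pi}),\qquad 0<r<1.
\]
Both $J(r)$ and $\Re\rho(re^{\ii\pi})$ are real analytic on $(0,\infty)$, which proves (\ref{claim}).

The function
\[
m_*(x)=(1-x)^{1/2}\rho(x)=L(x)^{-1/2}m(-\log x)
\]
extends analytically to $\Lambda$ and is positive on $(0,\infty)$. Since $1/L(x)=\int_0^1x^\tau d\tau$, its argument lies in $(-\pi/2,\pi)$ for $0\le\arg x\le\pi$. By (\ref{claim}) it lies in $(-\pi/2,\pi/2]$ on the upper edge of the cut. The maximum principle gives $|\arg m_*(x)|\le\frac12\arg x$ on $\C^+$. So $x^{-1/2}m_*(x)$ is a Stieltjes function, and we can take $H(x)=x^{1/2}$.
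\end{proof}

\section{Mellin convolutions}

Bondesson \cite[Theorem~5.1.1]{bond} showed that HCM densities on the half-line are closed under Mellin convolution. Bosch and Simon \cite{bs} proved that certain products of one gamma and several beta variables have HCM densities. Here we treat the classes $\mathcal{S}(q,I)$. We borrow Bondesson's hyperbolic substitution, and the case $\chi=1$ of the lemma below is his. The other two cases will take care of the Stieltjes factors.

Write $\la s\ra=s+1/s$. A function of $v,s>0$ will be called \textit{admissible} if it has the form
\[
E(v,s)=\int_{[0,\infty)^3}e^{-\alpha\la s\ra-\beta\la sv\ra-\gamma\la v\ra}\,\Pi(d\alpha,d\beta,d\gamma)
\]
with a finite positive measure $\Pi$. Products of admissible functions are admissible.

\begin{lemma}\label{hyper}
Let $E$ be admissible and let $\chi$ be one of the functions
\begin{equation}\label{chi}
1,\qquad\frac{sv-1/(sv)}{v-1/v},\qquad\frac{1/s-s}{v-1/v}.
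\end{equation}
If $\int_0^\infty\chi E\,ds/s$ converges absolutely for all $v>1$, then it is a completely monotone function of $w=\la v\ra\in(2,\infty)$.
\end{lemma}

\begin{proof}
By the convergence assumption, $\Pi$ does not charge the set $\alpha=\beta=0$. So by Fubini's theorem we may take $E=e^{-\alpha\la s\ra-\beta\la sv\ra}$ with $\alpha+\beta>0$. Put $R=\sqrt{\alpha^2+\beta^2+\alpha\beta w}$ and substitute $s=y(\alpha+\beta/v)/R$. Then $1/s=(\alpha+\beta v)/(Ry)$ and $E=e^{-R\la y\ra}$. Using the symmetry $y\mapsto1/y$, the three integrals become
\[
\int_0^\infty e^{-R\la y\ra}\frac{dy}{y},\qquad
\frac\alpha R\int_0^\infty e^{-R\la y\ra}dy,\qquad
\frac\beta R\int_0^\infty e^{-R\la y\ra}dy.
\]
They are completely monotone in $R$, and $R$ is a Bernstein function of $w$.
\end{proof}

\begin{theorem}\label{product}
Let $\mu_1\in\mathcal{S}(q_1,I_1)$, $\mu_2\in\mathcal{S}(q_2,I_2)$, and assume that either
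\begin{enumerate}
\item[(a)] $I_1\cap I_2\ne\emptyset$ and $\mu_2\in\mathcal{H}(q_2,I_2)$, or
\item[(b)] $I_1\cap I_2$ has length at least $1$.
\end{enumerate}
Then $\mu_1\circ\mu_2\in\mathcal{S}(q_1+q_2,I_1\cup I_2)$. If in case {\rm(a)} also $\mu_1\in\mathcal{H}(q_1,I_1)$, then $\mu_1\circ\mu_2\in\mathcal{H}(q_1+q_2,I_1\cup I_2)$.
\end{theorem}

\begin{proof}
Let $\rho_i=(1-x)^{q_i-1}H_iS_i$ and $I_i=[p_i,P_i]$. Put $\xi=1-\tau+\tau x$, $\eta=x/\xi$ and
\begin{equation}\label{euler}
H(x)=\int_0^1\tau^{q_1-1}(1-\tau)^{q_2-1}\xi^{-q_2}H_1(\xi)H_2(\eta)\,d\tau.
\end{equation}
Let $\widetilde H$ be the same integral with the additional factor $S_1(\xi)S_2(\eta)$. By (\ref{mellin}), the multiplicative density of $\mu_1\circ\mu_2$ is $(1-x)^{q_1+q_2-1}\widetilde H(x)$. If $x\in\Lambda$ then $\xi$ and $1/\eta=\tau+(1-\tau)/x$ belong to $\Lambda$. Hence $H$ and $\widetilde H$ are analytic on $\Lambda$, and they are positive on $(0,\infty)$. We will show that $H$ is HCM, that $\widetilde H/H$ is a Stieltjes function, and that $H$ satisfies (\ref{range}).

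\textit{Step 1: a change of variable.}
Let $c$ be the left end of $I_1\cap I_2$. Write $H_i$ in the form (\ref{thorin}), with an atom at $0$ chosen so that $\Theta_i$ has mass exactly $q_i$. Then $\Theta_i(\{0\})\ge P_i-c$, which is at least $1$ in case (b). Substitute $\tau=y/(1+y)$ and put
\[
z=xy,\qquad A_\lambda=1+(1-\lambda)y+\lambda z,\qquad B_\lambda=1-\lambda+\lambda x+z.
\]
Then
\[
\xi=\frac{1+z}{1+y},\qquad\eta=\frac{x+z}{1+z},\qquad
1-\lambda+\lambda\xi=\frac{A_\lambda}{A_0},\qquad
1-\lambda+\lambda\eta=\frac{B_\lambda}{B_0},
\]
and (\ref{euler}) becomes $H(x)=Cx^c\int_0^\infty W\,dy/y$, where
\[
W=y^{q_1}\exp\left(-\int\log A_\lambda\,\Theta_1(d\lambda)-\int\log B_\lambda\,\Theta_2(d\lambda)\right).
\]
For fixed $x>0$ we have $W=O(\min\{y^{q_1},y^{-q_2}\})$. The factor $Cx^c$ affects neither the HCM property nor the ratio $\widetilde H/H$, so we omit it in Steps 2 and~3. By (\ref{stieltjes}) and linearity we may assume that $S_1(\xi)S_2(\eta)=1/T$, with
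\[
T=(1-\lambda+\lambda\xi)(1-\lambda'+\lambda'\eta)=\frac{A_\lambda B_{\lambda'}}{A_0B_0}.
\]
In case (a) we have $\lambda'=0$. Note that $T$ is a combination of $1,\xi,\eta,x$ with nonnegative coefficients.

\textit{Step 2: two completely monotone functions.}
Fix $r>0$ and put $x_\pm=rv^{\pm1}$, $y_\pm=hs^{\pm1}$, so that $z_\pm=rh(sv)^{\pm1}$. For a function $Z$ of $(x,y)$ write $Z_\pm=Z(x_\pm,y_\pm)$ and $[Z]=Z_+Z_-$. For $v>1$ we have
\begin{align*}
\Phi_0&:=H(x_+)H(x_-)=2\int_0^\infty\!\!\int_0^\infty[W]\,\frac{ds}{s}\frac{dh}{h},\\
\Phi_1&:=\frac{\widetilde H(x_-)H(x_+)-\widetilde H(x_+)H(x_-)}{v-1/v}
=2\int_0^\infty\!\!\int_0^\infty\frac{[W]}{[T]}\,\frac{T_+-T_-}{v-1/v}\,\frac{ds}{s}\frac{dh}{h}.
\end{align*}
We claim that both are completely monotone in $w=\la v\ra$.

Fix $h$. None of the forms $A_\lambda,B_\lambda$ contains both an $x$ term and a $y$ term. Therefore $[A_\lambda]$ and $[B_\lambda]$ are affine functions of $\la s\ra,\la sv\ra,\la v\ra$, with nonnegative coefficients and positive constant term. A negative power of such an affine function of three variables is the Laplace transform of a finite measure on $[0,\infty)^3$, and so is admissible. Approximating $\Theta_1,\Theta_2$ by discrete measures and using the continuity theorem for Laplace transforms, we see that $[W]$ is admissible. In case (b) the same is true of $[WA_0B_0]$, because $\Theta_i(\{0\})\ge1$.

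Direct calculation gives
\begin{align*}
[A_0](\xi_+-\xi_-)&=(z_+-z_-)+(y_--y_+)+h^2(x_+-x_-),\\
[B_0](\eta_+-\eta_-)&=(z_+-z_-)+r^2(y_--y_+)+(x_+-x_-).
\end{align*}
After division by $v-1/v$, each term on the right is a positive multiple of one of the functions (\ref{chi}). In case (a)
\[
\frac{[W]}{[T]}(T_+-T_-)=\lambda\,\frac{[W]}{[A_\lambda]}\,[A_0](\xi_+-\xi_-).
\]
In case (b) the function $[W]/[T]=[WA_0B_0]/[A_\lambda B_{\lambda'}]$ is admissible, and so are its quotients by $[A_0]$ and by $[B_0]$. Thus in both cases the integrand of $\Phi_1$ is a finite sum of terms $\chi E$ as in Lemma~\ref{hyper}.

For fixed $x_\pm$ the function $1/[T]$ is bounded, as $\xi,\eta$ lie between $1$ and $x$. The terms on the right of the two identities above are $O([A_0])$ and $O([B_0])$ respectively. Hence each term $\chi E$ is $O([W])$, uniformly in $h,s$. So the inner integrals and the double integrals converge absolutely, and the claim follows from Lemma~\ref{hyper}.

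\textit{Step 3: passage to complex $x$.}
The functions $\Phi_0,\Phi_1$ are analytic in $v\in\Lambda$ and invariant under $v\mapsto1/v$. So they are analytic in $w\in\C\setminus(-\infty,-2]$. By Bernstein's theorem they are Laplace transforms of positive measures for $w>2$. The abscissa of convergence of such a transform is a singular point \cite[Chapter~II, \S5]{widder}, so these representations hold for $w>-2$. Take $v=e^{\ii\theta}$, $0<\theta<\pi$, and $x=re^{\ii\theta}$. Then
\[
\Phi_0=|H(x)|^2,\qquad\Phi_1=-\Im\big(\widetilde H(x)\overline{H(x)}\big)/\sin\theta.
\]
Since $\Phi_0>0$, the function $H$ has no zeros. Since $\Phi_0$ is nonincreasing in $w=2\cos\theta$, we have $-\Im(xH'/H)=\partial_\theta\log|H|\ge0$. Thus $H$ is HCM. Finally, $\Phi_1\ge0$ shows that $\widetilde H/H$ is a Stieltjes function.

\textit{Step 4: the interval.}
Restrict the integral (\ref{euler}) to $1/3\le\tau\le2/3$ and use (\ref{range}) for $H_1,H_2$. We get $C>0$ such that $H(x)\ge Cx^{p_2}$ for $x\le1$ and $H(x)\ge Cx^{P_1-q_1-q_2}$ for $x\ge1$. As $xH'/H$ is nonincreasing, this forces
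\[
P_1-q_1-q_2\le xH'(x)/H(x)\le p_2.
\]
The operation (\ref{mellin}) is commutative, so $H$ is unchanged if we exchange the indices $1,2$. This gives (\ref{range}) for $q_1+q_2$ and $I_1\cup I_2$.
\end{proof}

Some assumption on the intervals is needed. Indeed, $\Be(1,1)\circ\Be(4,1)$ has multiplicative density $\frac43x(1-x^3)$, which has a zero in $\C^+$.

\begin{proposition}\label{powers}
If the law of $X$ belongs to $\mathcal{S}(q,[1/2,3/2])$, then so does the law of $X^r$ for every $r\ge1$.
\end{proposition}

\begin{proof}
Let $\varepsilon=1/r<1$. By (\ref{thorin}) with $c=1/2$ we can write
\[
\rho(x)=x^{1/2}S(x)\exp\int\log\frac{1-x}{1-\lambda+\lambda x}\,\Theta(d\lambda),
\]
where $\Theta$ is a measure on $[0,1]$ of mass $q-1$. The multiplicative density of $X^r$ is $\varepsilon\rho(x^\varepsilon)$. On $\C^+$ we have $|\arg(x^{\varepsilon/2}S(x^\varepsilon))|\le\frac12\arg x$, so $x^{(\varepsilon-1)/2}S(x^\varepsilon)$ is a Stieltjes function. For
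\[
h_\lambda(x)=\frac{1-x^\varepsilon}{(1-x)(1-\lambda+\lambda x^\varepsilon)}
\]
we have
\[
-\frac{xh_\lambda'(x)}{h_\lambda(x)}=\frac{\varepsilon x^\varepsilon}{1-x^\varepsilon}-\frac{x}{1-x}+\frac{\varepsilon\lambda x^\varepsilon}{1-\lambda+\lambda x^\varepsilon}.
\]
This is bounded on $\Lambda$, with nonnegative imaginary part on the upper edge of the cut, hence it is a Pick function. Its limits at $0$ and $\infty$ lie in $[0,1]$. Therefore $x^{1/2}\exp\int\log h_\lambda\,\Theta(d\lambda)$ is HCM and satisfies (\ref{range}) with $I=[1/2,3/2]$.
\end{proof}

\section{Relations with free probability}

We first recall the facts that we need; see \cite{bv,ns} and \cite[Section~2]{h1}. For a compactly supported probability measure $\mu$ let
\[
G(z)=\int\frac{\mu(dx)}{z-x},\qquad F(z)=\frac1{G(z)}.
\]
Then $\Im F(z)\ge\Im z$ on $\C^+$. Let $\Psi$ be the inverse of $F$ near infinity. By the Bercovici-Voiculescu theorem, $\mu$ is FID if and only if $\Psi$ extends analytically to $\C^+$ with $\Im\Psi(\zeta)\le\Im\zeta$. In this case $\Psi(F(z))=z$ on $\C^+$ and
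\begin{equation}\label{psi}
\Psi(\zeta)=\zeta+\kappa_1+\int\frac{\omega(dt)}{\zeta-t},
\end{equation}
with $\kappa_1\in\R$ and a finite positive measure $\omega$ of compact support. The free cumulants of $\mu$ are $\kappa_1$ and $\kappa_n=\int t^{n-2}\omega(dt)$, $n\ge2$. The FID laws are closed under dilations and weak limits. If $\sigma$ is a compactly supported probability measure on $[0,\infty)$, then the multiplicative free convolution $\varpi_1\boxtimes\sigma$ is the law whose free cumulants are the moments of $\sigma$.

Let $\mu$ have density $f$ on $(0,1)$. Suppose that $f(x)=x^\delta h(x)$ near $0$, or $f(x)=(1-x)^\delta h(x)$ near $1$, where $\delta>-1$ is not an integer and $h$ is analytic at the endpoint. Then near this endpoint we have, respectively,
\begin{equation}\label{local}
G(z)=g(z)+\frac{\pi(-z)^\delta h(z)}{\sin\pi\delta},\qquad
G(z)=g(z)-\frac{\pi(z-1)^\delta h(z)}{\sin\pi\delta},
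\end{equation}
with $g$ analytic, and real on $\R$. Indeed, the function $g$ so defined has no jump across the support, and its singularity is weaker than a simple pole.

The following criterion uses the method of \cite{bbls,h1,h2}. As in \cite[Lemma~3.12]{h2}, we continue $G$ through the support up to a curve on which $\Re f\le0$.

\begin{proposition}\label{sufficient}
Let $\mu$ be a probability measure on $(0,1)$ with density $x^{-1/2}(1-x)^{q-1}e^{-V(x)}$, where $q\ge3/2$ and $V$ is a Pick function. Then $\mu$ is FID.
\end{proposition}

\begin{proof}
Replace $V(x)$ by $V(x+\varepsilon)$, then multiply the density by $((1-x)/x)^{\varepsilon'}$, and normalize. Letting $\varepsilon'\downarrow0$ and then $\varepsilon\downarrow0$ we recover $\mu$, by dominated and monotone convergence. So we may assume that the density is
\[
f(x)=x^{-\gamma}(1-x)^\delta e^{-V(x)},
\]
where $1/2<\gamma<1$, $\delta>1/2$ is not an integer, and $V$ is analytic at $0$.

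The function $G$ continues from $\C^+$ through $(0,1)$ to $\C^-$, where the continuation equals
\begin{equation}\label{continuation}
G(z)=\int_0^1\frac{f(x)\,dx}{z-x}-2\pi\ii f(z).
\end{equation}
For $z\in\C^-$ let $\theta_0,\theta_1$ be the angles at $0,1$ of the triangle with vertices $0,1,z$. The continuous argument of $f$ is
\[
\arg f(z)=\gamma\theta_0+\delta\theta_1-\Im V(z)\ge\min\{\gamma,\delta\}\,(\theta_0+\theta_1).
\]
Since $\min\{\gamma,\delta\}>1/2$, the open set $U=\{z\in\C^-:\arg f(z)<\pi/2\}$ is contained in a bounded circular segment with chord $[0,1]$. The set $\Omega=\C^+\cup(0,1)\cup U$ is open. Put $\Omega'=\{z\in\Omega:G(z)\in\C^-\}$, and note that $\C^+\subseteq\Omega'$.

We examine $G$ at the boundary of $\Omega$. At a boundary point in $\C^-$ the value of $f$ is imaginary, so $\Im G>0$ by (\ref{continuation}). The points of $\R\setminus[0,1]$ and $\infty$ can be approached only from $\C^+$, and $G$ has real limits there. By (\ref{local}), $G$ has a real limit at $1$ and tends to $\infty$ at $0$. Consequently $G:\Omega'\to\C^-$ is a proper analytic map. Hence it takes every value the same finite number of times, counted with multiplicity.

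To find this number, consider the equation $G(z)=-\ii R$. Its solutions tend to $0$ as $R\to\infty$. In the variable $\zeta=z^\gamma$, $|\arg\zeta|<\pi\gamma$, formula (\ref{local}) gives
\[
1/G(z)=Ce^{\ii\pi(1-\gamma)}\,\zeta\,(1+o(1)),\qquad C>0,
\]
uniformly as $\zeta\to0$. So every solution has $\zeta=\zeta_R(1+o(1))$, where $\zeta_R=e^{\ii\pi(\gamma-1/2)}/(CR)$. For small fixed $\varepsilon>0$, the disc $|\zeta-\zeta_R|\le\varepsilon|\zeta_R|$ lies in the sector $0<\arg\zeta<\pi\gamma$, which corresponds to $z\in\C^+$. By Rouch\'e's theorem it contains exactly one solution for large $R$.

Thus $G:\Omega'\to\C^-$ is a conformal bijection, and $\Psi(\zeta)=G^{-1}(1/\zeta)$ is analytic on $\C^+$. If $z=\Psi(\zeta)\in\C^+$ then $\Im\zeta=\Im F(z)\ge\Im z$. Otherwise $\Im z\le0<\Im\zeta$. So $\mu$ is FID.
\end{proof}

For the converse we use properties of $\Psi$ which go back to \cite{bb}. A local obstruction covering part of the range $1/2<q<3/2$, under weaker regularity, is given in \cite[Theorem~5.1]{h1}.

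\begin{proposition}\label{necessary}
Let $\mu$ be an FID law on $(0,1)$ with density $f$ such that $\int_0^1f(x)\,dx/x=\infty$. Then $\mu=\varpi_1\boxtimes\sigma$ for a probability measure $\sigma$ on $(0,\infty)$ with bounded support. If moreover $f(x)=(1-x)^{q-1}h(x)$ near $1$, with $h$ analytic at $1$ and $h(1)>0$, then $q\ge3/2$.
\end{proposition}

\begin{proof}
On $\R\setminus[0,1]$ the function $F$ is analytic and real, with $F'>0$. Hence $\Psi$ continues analytically, with real values, across $F(\R\setminus[0,1])$, and the measure $\omega$ in (\ref{psi}) vanishes on this set. By assumption $F$ maps $(-\infty,0)$ onto itself. So $\omega$ lives on $[0,\infty)$ and $\Psi(0-)=0$. This means that $\omega(\{0\})=0$ and $\kappa_1=\int\omega(dt)/t$. For $x<0$ and $\zeta=F(x)$ we now have
\[
xG(x)=\frac{\Psi(\zeta)}{\zeta}=1-\int\frac{\omega(dt)}{t(t-\zeta)}.
\]
The left side tends to $0$ as $x\uparrow0$. Therefore $\sigma(dt)=\omega(dt)/t^2$ is a probability measure on $(0,\infty)$. Its moments are the free cumulants of $\mu$, which proves the first statement.

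If $q\le1$ then $G(1+)=\infty$, so $F$ maps $(1,\infty)$ onto $(0,\infty)$. Then $\omega=0$, which is impossible.

Suppose that $\delta=q-1\in(0,1/2)$. By (\ref{psi}), the set $\{\zeta\in\C^+:\Psi(\zeta)\in\C^+\}$ is given by $\int|\zeta-t|^{-2}\omega(dt)<1$. It contains a half-plane $\Im\zeta>C$, and with each of its points it contains the vertical half-line above that point. So it is connected, and $F(\Psi(\zeta))=\zeta$ holds on the whole of it.

Choose $\theta_*$ with $2\pi<\theta_*<\min\{3\pi,\pi/\delta\}$. With $g$ from (\ref{local}), put
\[
z_\theta=1+\varepsilon e^{\ii\theta},\qquad
G_\theta=g(z_\theta)-\frac{\pi\varepsilon^\delta e^{\ii\delta\theta}h(z_\theta)}{\sin\pi\delta}.
\]
For $0<\theta<\pi$ we have $G_\theta=G(z_\theta)\in\C^-$. For $\pi/2\le\theta\le\theta_*$ we have $\Im G_\theta=-C\varepsilon^\delta\sin\delta\theta+O(\varepsilon)$ with $C>0$, which is negative if $\varepsilon$ is small. By analyticity in $\theta$, the identity $\Psi(1/G_\theta)=z_\theta$ persists up to $\theta_*$. As $z_{\theta_*}\in\C^+$, the previous paragraph gives $G_{\theta_*}=G(z_{\theta_*})=G_{\theta_*-2\pi}$. This is false, because $e^{2\pi\ii\delta}\ne1$.
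\end{proof}

\begin{theorem}\label{class}
Let $\mu\in\mathcal{S}(q,[p,P])$ with $p\le1/2$. Then $\mu$ is FID if and only if $q\ge3/2$. In particular, the class
\[
\mathcal{M}=\bigcup_{q\ge3/2}\mathcal{S}(q,[1/2,3/2])
\]
consists of FID laws. If $X,Y$ are classically independent, with laws in $\mathcal{M}$, then the laws of $XY$ and of $X^r$, $r\ge1$, belong to $\mathcal{M}$.
\end{theorem}

\begin{proof}
The density of $\mu$ is $x^{-1/2}(1-x)^{q-1}e^{-V}$, with $V=-\log(x^{-1/2}H)-\log S$. By (\ref{thorin}) with $c=1/2$, $V$ is a Pick function. In particular the density is at least $Cx^{-1/2}$ near $0$, with $C>0$. So Propositions~\ref{sufficient} and~\ref{necessary} apply. The last statement follows from Theorem~\ref{product}(b) and Proposition~\ref{powers}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $u_n$ be a balanced integral factorial ratio of height $D\ge1$.
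\begin{enumerate}
\item[(i)] Let $r\ge0$ be an integer and let $p_j,q_j>0$, $1\le j\le r$, be such that $[1/2,1]\cup\bigcup_j[p_j,p_j+q_j]$ is an interval. Then the probability measure with moments
\[
u_n\prod_{j=1}^r\frac{(p_j)_n}{(p_j+q_j)_n}
\]
is FID if and only if $D+2\sum_jq_j\ge3$. In particular, the measure with moments $u_n/(n+1)^r$ is FID if and only if $D+2r\ge3$.
\item[(ii)] For real $t>0$, the probability measure with moments $u_n^t$ is FID if and only if $tD\ge3$.
\end{enumerate}
Each of these FID laws is of the form $\varpi_1\boxtimes\sigma$, where $\sigma$ is a probability measure on $(0,\infty)$ with bounded support.
\end{theorem}

\begin{proof}
The measure in (i) is a dilation of
\[
\nu_1\circ\Be(p_1,q_1)\circ\cdots\circ\Be(p_r,q_r).
\]
Order the intervals $[p_j,p_j+q_j]$ so that each meets the union of $[1/2,1]$ and the preceding ones. By Theorem~\ref{measure} and Theorem~\ref{product}(a), the convolution belongs to $\mathcal{S}(D/2+\sum q_j,I)$ with $1/2\in I$. Now apply Theorem~\ref{class}. The particular case is $p_j=q_j=1$.

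By (\ref{factor}), the density of $\nu_t$ satisfies the conditions on $f$ in Proposition~\ref{necessary}, with $q=tD/2$. So $tD\ge3$ is necessary in (ii). It is sufficient by Theorems~\ref{measure} and~\ref{class}. The last statement follows from Proposition~\ref{necessary}.
\end{proof}

The proof shows that $\nu_1\circ\Be(1,1)\in\mathcal{S}(D/2+1,[1/2,2])\subseteq\mathcal{M}$. So, up to dilation, $\mathcal{M}$ contains every measure with moments $u_n/(n+1)$, including $\varpi_1$ and $\mu_0$. If we start the same induction from a beta factor instead of $\nu_1$, we obtain the following.

\begin{corollary}\label{betas}
Assume that $\bigcup_{j=1}^r[p_j,p_j+q_j]$ is an interval and $\min_jp_j\le1/2$. Then $\Be(p_1,q_1)\circ\cdots\circ\Be(p_r,q_r)$ is FID if and only if $q_1+\cdots+q_r\ge3/2$.
\end{corollary}

For a single factor this overlaps with the results of \cite{h1,yu}. Next we drop the balance condition. The moment problem may then be indeterminate, and we make a claim about one of its solutions.

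\begin{corollary}\label{unbalanced}
Let $u_n$ be an integral factorial ratio with $c=\sum a_i-\sum b_j>0$, other than the sequence $n!^c$. Then $u_n$ is the moment sequence of an FID law.
\end{corollary}

\begin{proof}
The ratio $u_n/n!^c$ is balanced and not identically $1$. Its Landau function is periodic and agrees with that of $u_n$ on $[0,1)$, so it is integral. Let $\mu$ be the corresponding measure. By Theorem~\ref{main}(i), the Mellin convolution of $\mu$ with $c$ copies of $\mathbf{D}_N\Be(1,N)$ is FID for $N\ge1$. As $N\to\infty$, $\mathbf{D}_N\Be(1,N)$ tends to the exponential law, whose moments are $n!$. So the convolutions converge weakly to an FID law with moments $u_n$.
\end{proof}

The exception cannot simply be removed, since the exponential law is not FID (Lehner, see \cite{h1}). We do not decide the case of $n!^c$ with $c\ge2$.

We end with three examples. The choice $u_n=\binom{(k+1)n}{n}$, $r=1$, in (\ref{mainintro}) gives the measures corresponding to $k$-plane trees \cite{clm}. For $k=2$ we recover the free infinite divisibility of $\mu_0$. The $R$-transform found in \cite{mp} shows that in this case $\sigma$ is the average of $\delta_2$ and the arcsine law on $(0,2)$.

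The $d$-dimensional Catalan numbers, which count standard Young tableaux of shape $d\times n$, are
\[
(dn)!\prod_{j=0}^{d-1}\frac{j!}{(n+j)!}=\frac{(dn)!}{n!^d}\prod_{j=1}^{d-1}\frac{(1)_n}{(1+j)_n}.
\]
Here $D+2\sum q_j=d^2-1$, so for every $d\ge2$ the corresponding measure is FID and equals $\varpi_1\boxtimes\sigma_d$ for some $\sigma_d$. G\'orska and Penson \cite{gp} found the densities of these measures and asked whether they arise from random matrices. We see that they are limit spectral laws of sample covariance matrices with square data matrix and population spectrum $\sigma_d$. We have no closed formula for $\sigma_d$ when $d\ge3$. For $d=3$ the sequence begins with $1,1,5,42,462,6006$, and the moments of $\sigma_3$ with $1,1,4,29,289,3490$.

Finally, let $D\ge3$. The series $\mathcal{U}(z)=\sum u_nz^n$ and the free cumulants are related by
\[
\mathcal{U}(z)=1+\sum_{j\ge1}\kappa_j\,z^j\,\mathcal{U}(z)^j.
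\]
Hence the $\kappa_j$ are integers, and by Theorem~\ref{main} they are the moments of a probability measure on $(0,\infty)$. In particular they are positive, and $u_n$ counts plane trees on $n+1$ vertices in which each vertex with $j\ge1$ children has one of $\kappa_j$ colors. For $u_n=\binom{2n}{n}^3$ the numbers of colors are
\[
8,\ 152,\ 3840,\ 111448,\ldots.
\]

\end{document}
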